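# Unified Convergence Proofs of Fictitious Play With General Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study two-player smooth fictitious play (FP) in which each player weights the opponent's past moves by a memory kernel of bounded variation. Standard FP is the case of an exponential kernel. We prove convergence to the set of equilibria in identical interest games for nonincreasing kernels; in zero-sum and two-player/two-move games for convex kernels, unless both are piecewise linear on a common uniform grid; and in games where one player has two moves for completely monotone kernels, which include power laws. These results hold in continuous time and, almost surely, in discrete time. For absolutely continuous kernels that are positive at lag zero, we also determine exactly when continuous-time FP converges in all zero-sum games under all admissible smoothings.

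**Index Terms**—Fading memory, fictitious play, game theory, Nash equilibrium.

## I. OVERVIEW

A player following fictitious play (FP) [5] responds optimally to the running average of the opponent's moves. On a logarithmic time scale, this average has exponentially fading weights. It is this particular law of forgetting that makes continuous-time FP an ordinary differential equation.

Convergence results have accumulated as follows: 1951, zero-sum games [19]; 1961, two-player/two-move games [17]; 1996, identical interest games [18]; 1999–2005, smoothed versions of these [3], [10], [11]; and 2005, nondegenerate games in which one player has two moves [4]. Shamma and Arslan [21] treated all four classes for continuous-time logit FP. They used an energy argument for the first three and planar dynamics for the last. Recent work allows player-specific speeds [8], i.e., exponential kernels with different rates, and nonlinear evaluations of payoffs [14]. Passivity methods accommodate various dynamic filters in contractive and potential games [1], [6], [16].

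This note replaces the exponential by a general kernel, possibly a different one for each player. The dynamics become infinite dimensional, and the planar reduction of [4], [14], [21] is lost. We show that *all four convergence results of [21] hold for every pair of bounded completely monotone kernels*. Convexity suffices in zero-sum and two-move games, apart from one explicit resonance, and monotonicity suffices in identical interest games. No moment conditions are needed, and the equilibria need not be finite in number. For zero-sum games we go on to give a necessary and sufficient condition on absolutely continuous kernels that are positive at lag zero. It is strictly stronger than stability of all linearizations.

Several tools are borrowed. Energy functionals for convex and monotone Volterra kernels go back to Levin and Nohel [13] and Londen [15]. Comparing responses at different times underlies Zames–Falb multipliers [23] and is used for congestion games in [8]. Lemma 4.1 is a nonlinear counterpart of Vigon's "philanthropy" theorem for Lévy processes [22]. Kharitenko and Scherer [12] used duality, with the dimension left free, to prove exactness of a multiplier test for discrete-time Lur'e systems, and our converse follows the same strategy.

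Section II describes the model. Section III treats zero-sum, identical interest, and two-move games, and Section IV treats games in which only one player is limited to two moves. Section V gives the exact condition for zero-sum games, and Section VI concludes.

**Notation**

- $-i$ denotes the opponent of player $i\in\{1,2\}$, and $\mathrm j=\sqrt{-1}$.
- $\Delta(m)$ is the probability simplex in $\mathcal R^m$, with vertices $\mathbf v_1,\dots,\mathbf v_m$, and $N=(1,-1)^T$.
- A *kernel* is a right-continuous probability density $k$ on $[0,\infty)$ of bounded variation. In particular, kernels are bounded.
- $(k*p)(t)=\int_0^\infty k(r)p(t-r)\,dr$.
- $\hat k(s)$ is the Laplace transform of $k$, and $K(\omega)=\hat k(\mathrm j\omega)$.

## II. FICTITIOUS PLAY SETUP

### A. Static Game

Player $i$ chooses $p_i\in\Delta(m_i)$ and has utility

$$\mathcal U_i(p_i,p_{-i})=p_i^TM_ip_{-i}-h_i(p_i).$$

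Throughout, the penalty $h_i$ is *admissible* (cf. [11]): it is $C^\infty$ on the interior of the simplex, its Hessian along the simplex is positive definite, and the norm of its gradient tends to infinity at the boundary. The *logit* case of [21] is $h_i(p)=\tau p^T\log p$ with $\tau>0$.

The function $\varphi_i(u)=\max_p\,(p^Tu-h_i(p))$ is smooth and convex, and the best response is

$$\beta_i(p_{-i})=\nabla\varphi_i(M_ip_{-i}).$$

An *equilibrium* is a pair with $p_i=\beta_i(p_{-i})$ for both $i$. The game has *identical interests* if $M_2=M_1^T$ and is *zero-sum* if $M_2=-M_1^T$. A zero-sum game has exactly one equilibrium, the saddle point of a strictly concave–convex function.

As in [11] and [21], define the available improvement

$$V_i(p_i,q_{-i})=\varphi_i(M_iq_{-i})-\mathcal U_i(p_i,q_{-i}).$$

The range of $\beta_i$ lies in a compact convex subset of the interior, where $h_i$ is strongly convex. Hence there is $\kappa>0$ such that, for $p_i$ in this range,

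$$V_i(p_i,q_{-i})\ge\kappa|p_i-\beta_i(q_{-i})|^2.\tag{1}$$

### B. Discrete-Time Fictitious Play

Let $k_i$ be the kernel with which the moves $a_i(1),a_i(2),\dots$ of player $i$ are remembered. After round $n$, the opponent's belief is

$$q_i[n]=\sum_{l=1}^n\mathbf v_{a_i(l)}\int_{\log(n/l)}^{\log(n/(l-1))}k_i(r)\,dr.\tag{2}$$

The first moves are arbitrary, and $a_i(n+1)$ is drawn from $\beta_i(q_{-i}[n])$. For $k_i(r)=e^{-r}$, every weight in (2) equals $1/n$.

### C. Continuous-Time Fictitious Play

Given any measurable history of strategies on $t<0$, *continuous-time FP* is the Volterra equation

$$q_i=k_i*p_i,\qquad p_i(t)=\beta_i(q_{-i}(t))\quad(t\ge0).\tag{3}$$

It has a unique solution because the $\beta_i$ are Lipschitz. For $k_i(r)=e^{-r}$ it reduces to the system $\dot q_i=\beta_i(q_{-i})-q_i$ of [21].

To handle (2) and (3) together, call a uniformly continuous path $q:\mathcal R\to\Delta(m_1)\times\Delta(m_2)$ an *asymptotic solution* if

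$$q_i(t)-\big(k_i*\beta_i(q_{-i})\big)(t)\to0\quad\text{as }t\to\infty,\qquad i=1,2.$$

Call it a *complete solution* if these differences vanish on all of $\mathcal R$.

**Lemma 2.1:** Every solution of (3) is an asymptotic solution. Almost surely, $q[n]=q(\log n)$ for an asymptotic solution $q$.

*Proof:* The convolution of an integrable function with a bounded one is uniformly continuous. In (3), the history contributes $O(\int_t^\infty k_i)$, which proves the first claim.

For (2), let $v_i(t)=\mathbf v_{a_i(l)}$ on $(\log(l-1),\log l]$ and put $q_i=k_i*v_i$. The martingale series

$$\sum_{l\ge2}\log\frac l{l-1}\,\big(\mathbf v_{a_i(l)}-\beta_i(q_{-i}[l-1])\big)$$

has square-summable increments and converges almost surely. With uniform continuity, this shows that the bounded function $\xi=v_i-\beta_i(q_{-i})$ satisfies $\int_t^{t+r}\xi\to0$ for every $r$. Approximating $k_i$ in $L^1$ by step functions gives $k_i*\xi\to0$. ■

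We say that **FP converges** if every asymptotic solution satisfies

$$\lim_{t\to\infty}\big(q_i(t)-\beta_i(q_{-i}(t))\big)=0,\qquad i=1,2.\tag{4}$$

This covers (3) and, almost surely, (2). When there are finitely many equilibria, (4) implies convergence to one of them.

We give paths the topology of locally uniform convergence. The limits of $q(t_n+\cdot)$ with $t_n\to\infty$ are the *limit solutions* of $q$. By the Arzelà–Ascoli theorem and dominated convergence, they form a nonempty, compact, shift-invariant set of complete solutions. If all of them are constant, then (4) holds.

Complete solutions are $C^1$ with bounded derivative, since the kernels have bounded variation. A period of one component is a period of the other. In particular, if $q_1$ is constant, then $q$ is an equilibrium.

## III. ZERO-SUM, IDENTICAL INTEREST, AND TWO-MOVE GAMES

Along a complete solution, write $p_i=\beta_i(q_{-i})$, $u_i=M_iq_{-i}$, and

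$$D_i(t,t')=V_i(p_i(t'),q_{-i}(t))=\varphi_i(u_i(t))+h_i(p_i(t'))-p_i(t')^Tu_i(t).$$

This is the loss from using the strategy of time $t'$ against the belief of time $t$. It is bounded, vanishes for $t=t'$, and is at least $\kappa|p_i(t)-p_i(t')|^2$.

If $k_i$ is nonincreasing, let $\nu_i=-dk_i$ on $(0,\infty)$, a measure of mass $k_i(0)$. If $k_i$ is convex, then $\nu_i$ has the nonincreasing density $\alpha_i(r)=k_i''((r,\infty))$, where $k_i''$ is a nonnegative measure. Define

$$H_i=k_i*h_i(p_i),\qquad E_i(t)=\int D_i(t,t-r)\,\nu_i(dr).$$

**Lemma 3.1:** If $k_i$ is nonincreasing, then along complete solutions

$$\dot q_i^Tu_i=\dot H_i+E_i,\qquad E_i\ge\frac{\kappa}{k_i(0)}|\dot q_i|^2.\tag{5}$$

If $k_i$ is convex, then also

$$\dot q_i^T\dot u_i=\dot E_i+\int D_i(t,t-r)\,k_i''(dr).\tag{6}$$

*Proof:* Omit the index. For bounded continuous $f$,

$$\frac d{dt}(k*f)(t)=\int(f(t)-f(t-r))\,\nu(dr).\tag{7}$$

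Applying this to $p$ and $h(p)$ gives the identity in (5). The inequality follows from (1), (7), and the Cauchy–Schwarz inequality.

Since $\partial_tD(t,t')=(p(t)-p(t'))^T\dot u(t)$ and $D(t,t)=0$,

$$\frac d{dt}\int_{t-\rho}^tD(t,t')\,dt'=-D(t,t-\rho)+\int_0^\rho(p(t)-p(t-r))^T\dot u(t)\,dr.$$

All terms are $O(\rho)$, and $\int\rho\,k''(d\rho)=k(0)$. Integrating against $k''(d\rho)$ gives (6). ■

The next lemma is a form of a standard invariance principle (cf. [2]). For a functional $W$ on paths, write $W(t)=W(q(t+\cdot))$. Each functional used below is continuous by dominated convergence.

**Lemma 3.2:** Let $W$ be a continuous functional on complete solutions. Assume that $W(t)$ is nondecreasing along each of them, that it is constant only along constant ones, and that the set of values of $W$ at equilibria has empty interior. Then FP converges.

*Proof:* Extend $W$ continuously to all continuous paths by Tietze's theorem, and let $q$ be an asymptotic solution. It suffices to show that the bounded function $W(t)$ converges, since $W$ is then constant along every limit solution.

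Suppose not. The equilibrium values form a compact set with empty interior, so some nondegenerate interval $I$ free of these values is crossed downward on time intervals $[s_n,t_n]$ with $s_n\to\infty$.

If $t_n-s_n$ has a bounded subsequence, then $W$ decreases along some limit solution, which is impossible. Otherwise, shifting by the midpoints produces a complete solution with $W(t)\in I$ for all $t$. By monotonicity, $W$ is constant along the limit solutions of this solution. They are therefore equilibria with value in $I$, a contradiction. ■

### A. Zero-Sum and Identical Interest Games

Call two convex kernels *resonant* if, for some $T>0$, both are affine on every interval $[nT,(n+1)T]$, $n\ge0$.

**Theorem 3.1:** FP converges in each of the following cases.

1. $M_2=M_1^T$, and both kernels are nonincreasing.
2. $M_2=-M_1^T$, and the kernels are convex and not resonant.

*Proof: Identical interest.* Let

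$$W=q_1^TM_1q_2-H_1-H_2.$$

By (5), $\dot W=E_1+E_2\ge0$, and $W$ is constant only if $q$ is. Its equilibrium values are critical values of the smooth function $q_1^TM_1q_2-h_1(q_1)-h_2(q_2)$. These have measure zero by Sard's theorem, so Lemma 3.2 applies.

*Zero-sum.* Let $W=-E_1-E_2$. Since $\dot q_1^T\dot u_1+\dot q_2^T\dot u_2=0$, (6) gives

$$\dot W\ge\kappa\sum_i\int|p_i(t)-p_i(t-r)|^2\,k_i''(dr).$$

If $W$ is constant, every point in the support of $k_1''$ or $k_2''$ is a period of $q$. The periods form a closed subgroup of $\mathcal R$. By nonresonance, this subgroup is contained in no lattice $T\mathbb Z$, so $q$ is constant. The only equilibrium value is zero, and Lemma 3.2 applies. ■

As in the scalar equation of [13], resonance produces oscillations.

**Proposition 3.1:** For resonant kernels, logit FP in matching pennies has a nonconstant periodic solution for some $\tau>0$.

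*Proof:* Let $M_1=-M_2=NN^T$. With $x_i=N^Tp_i$ and $z_i=k_i*x_i$, the responses are $x_1=\tanh(z_2/\tau)$ and $x_2=-\tanh(z_1/\tau)$. Consider

$$\dot z_1=k_1(0)\tanh(z_2/\tau),\qquad\dot z_2=-k_2(0)\tanh(z_1/\tau).$$

Its nonzero orbits are closed level curves of $k_2(0)\log\cosh(z_1/\tau)+k_1(0)\log\cosh(z_2/\tau)$. By the symmetry $z\mapsto-z$, the solutions have mean zero. Scaling $z$, $t$, and $\tau$ together, we obtain one of period $T$.

Each $x_i=\dot z_i/k_i(0)$ has mean zero, and $\alpha_i$ is constant on the cells of the grid. So (7) gives $\frac d{dt}(k_i*x_i)=\dot z_i$. Comparing means yields $k_i*x_i=z_i$. ■

### B. Two-Move Games

**Theorem 3.2:** If $m_1=m_2=2$ and the kernels are convex and not resonant, then FP converges.

*Proof:* If $N^TM_iN=0$ for some $i$, then $\beta_i$ is constant, and so is every complete solution.

Otherwise, divide $\mathcal U_i$ by $|N^TM_iN|/4$, discard the terms independent of $p_i$, and absorb the terms linear in $p_i$ alone into $h_i$. This preserves admissibility and best responses, and leaves $M_i=\pm NN^T$. Convex kernels are nonincreasing, so Theorem 3.1 covers every choice of signs. ■

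## IV. GAMES IN WHICH ONE PLAYER HAS TWO MOVES

When only player 1 has two moves, the game need not be equivalent to either type in Theorem 3.1. Our approach is to invert the memory $k_2$ and work with the losses $D_1$ alone.

A kernel is *completely monotone* if it is a mixture of exponential densities. Examples are the power laws $\epsilon(1+r)^{-1-\epsilon}$, $\epsilon>0$. The transform of such a kernel is a Stieltjes function, and the reciprocal of a nonzero Stieltjes function is a complete Bernstein function [20, Th. 7.3]. Thus, if $k_2$ is completely monotone,

$$\frac1{\hat k_2(z)}=1+\gamma z+\int_0^\infty(1-e^{-zs})\,b(s)\,ds,\tag{8}$$

where $\gamma\ge0$, the function $b\ge0$ is nonincreasing, and $\int\min(1,s)b(s)\,ds<\infty$.

The first two terms in (8) correspond to (5) and (6). The following lemma handles the third.

**Lemma 4.1:** Let $k_1$ be convex and let $b$ be as above. Define

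$$G(t)=\int_0^\infty\!\!\int_0^\infty\alpha_1(r)b(s)\int_0^{\min(r,s)}D_1(t-s+\theta,\,t-r+\theta)\,d\theta\,dr\,ds.$$

Then $G$ is a continuous functional on complete solutions, and for $t_1<t_2$,

$$G(t_2)-G(t_1)\le\int_{t_1}^{t_2}\dot q_1(t)^T\int_0^\infty b(s)\big(u_1(t)-u_1(t-s)\big)\,ds\,dt.\tag{9}$$

*Proof:* Omit the index. The total weight in $G$ is

$$\iint\alpha(r)b(s)\min(r,s)\,dr\,ds=\int_0^\infty k(\theta)\int_\theta^\infty b(s)\,ds\,d\theta.$$

This is finite, because $k$ is bounded and integrable, while $\int_\theta^\infty b$ is integrable on $(0,1)$ and bounded on $[1,\infty)$. Continuity follows.

Suppose first that $b$ is bounded, hence integrable. With $m=\min(r,s)$,

$$\dot G=\iint\alpha(r)b(s)\big[D(t-s+m,t-r+m)-D(t-s,t-r)\big]\,dr\,ds.$$

Expanding the definition of $D$ and using $D(t,t)=0$ gives

$$(p(t)-p(t-r))^T(u(t)-u(t-s))=D(t,t-r)+D(t-s,t)-D(t-s,t-r).$$

By (7), integrating this identity against $\alpha(r)b(s)$ produces the integrand on the right of (9). That integrand therefore exceeds $\dot G$ by

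$$\iint\alpha(r)b(s)\big[D(t,t-r)+D(t-s,t)-D(t-s+m,t-r+m)\big]\,dr\,ds.$$

The last term is $D(t,t-(r-s))$ for $r>s$ and $D(t-(s-r),t)$ for $s>r$. Changing variables in these two regions turns the excess into

$$\iint\Big[b(s)\big(\alpha(r)-\alpha(r+s)\big)D(t,t-r)+\alpha(r)\big(b(s)-b(r+s)\big)D(t-s,t)\Big]\,dr\,ds.$$

This is nonnegative because $\alpha$ and $b$ are nonincreasing.

For general $b$, apply the result to $\min(b,n)$. Since $u$ is bounded and Lipschitz, dominated convergence applies to both sides of (9). ■

**Theorem 4.1:** Let $m_1=2$, with $m_2$, $M_1$, and $M_2$ arbitrary. If $k_1$ is convex and $k_2$ is completely monotone, then FP converges. In the logit case, it converges to a single equilibrium.

*Proof:* Along a complete solution, let $y=M_1\beta_2(q_1)$, so that $u_1=k_2*y$. Extend $k_2$ by zero to negative lags, and let $k_2'$ be its distributional derivative. By (8) and uniqueness of Laplace transforms,

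$$k_2+\gamma k_2'+\int_0^\infty b(s)\big(k_2-k_2(\cdot-s)\big)\,ds=\delta_0$$

as finite measures. The integral converges in $L^1$ because $\|k_2-k_2(\cdot-s)\|_1\le2\min(1,k_2(0)s)$. Convolving with $y$ gives

$$y(t)=u_1(t)+\gamma\dot u_1(t)+\int_0^\infty b(s)\big(u_1(t)-u_1(t-s)\big)\,ds.\tag{10}$$

Since $\Delta(2)$ is a segment, $y$ has a potential. Namely, for $q_1=(x,1-x)^T$, set

$$\psi(q_1)=\int_0^xN^TM_1\beta_2\big((\xi,1-\xi)^T\big)\,d\xi.$$

Then $\frac d{dt}\psi(q_1)=\dot q_1^Ty$. Define

$$W=\psi(q_1)-H_1-\gamma E_1-G.$$

Multiply (10) by $\dot q_1^T$ and apply (5), (6), and (9) to its three terms. The result is

$$W(t_2)-W(t_1)\ge\int_{t_1}^{t_2}E_1\,dt\ge\frac\kappa{k_1(0)}\int_{t_1}^{t_2}|\dot q_1|^2\,dt.$$

So $W$ is nondecreasing, and it is constant only along constant solutions.

At an equilibrium, $E_1=G=0$ and $q_1$ is a critical point of $\psi-h_1$. The equilibrium values of $W$ are thus critical values of $\psi-h_1$. Sard's theorem and Lemma 3.2 give (4).

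In the logit case, equilibria correspond to fixed points of an analytic map from $[0,1]$ into $(0,1)$, so there are finitely many. ■

## V. AN EXACT CONDITION FOR ZERO-SUM GAMES

Let $\chi(r)=r/(1+r^2)$. A *Lévy exponent* is a function

$$\Psi(\omega)=c-\mathrm j\mu\omega+\sigma\omega^2+\int\big(1-e^{\mathrm j\omega r}+\mathrm j\omega\chi(r)\big)\Lambda(dr),$$

where $c,\sigma\ge0$, $\mu\in\mathcal R$, and $\Lambda$ is a nonnegative measure on $\mathcal R\setminus\{0\}$ that integrates $\min(1,r^2)$. Its real part is nonnegative.

**Theorem 5.1:** Consider the condition that there exist Lévy exponents $\Psi_1,\Psi_2$ with

$$\Psi_1K_2=\Psi_2\overline{K_1}\quad\text{and}\quad\operatorname{Re}(\Psi_1+\Psi_2)>0\qquad\text{for all }\omega\ne0.\tag{11}$$

1. If (11) holds, then FP converges in every zero-sum game with admissible penalties.
2. Suppose that both kernels are absolutely continuous on $[0,\infty)$ and $k_i(0)>0$. If (11) fails, then (3) has a nonconstant periodic solution in some zero-sum game with admissible penalties.

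Nonresonant convex kernels satisfy (11) with $\Psi_1=\omega^2\overline{K_1}$ and $\Psi_2=\omega^2K_2$. Some nonmonotone kernels also qualify. For example, if $\hat k_1=\hat k_2=1/(2+s-e^{-s})$, one can take $\Psi_1=1/K_2$ and $\Psi_2=1/\overline{K_1}$.

Associate with $\Psi$ the functional

$$\mathcal Ld=c\lim_{R\to\infty}\frac1{2R}\int_{-R}^Rd+\mu d'(0)+\sigma d''(0)+\int\big(d-d'(0)\chi\big)\,d\Lambda.$$

Let $d(r)=\int(1-e^{\mathrm j\omega r})F(d\omega)$, where $F$ is a finite complex measure on $\mathcal R\setminus\{0\}$ with finite second moment. Then

$$\mathcal Ld=\int\Psi\,dF,\qquad\text{and}\qquad d\ge0\ \Rightarrow\ \mathcal Ld\ge0.\tag{12}$$

The first statement follows from Fubini's theorem. The second holds because $d\ge0=d(0)$ forces $d'(0)=0$ and $d''(0)\ge0$.

Call a measure $S$ *Hermitian* if $S(-B)=\overline{S(B)}$. For such a measure, define the real functions

$$d_1(r)=\int(1-e^{\mathrm j\omega r})K_2\,dS,\qquad d_2(r)=-\int(1-e^{\mathrm j\omega r})\overline{K_1}\,dS.\tag{13}$$

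The proof of the theorem uses two lemmas.

**Lemma 5.1:** Suppose that $K_1K_2$ is never a negative real number. In a zero-sum game, an asymptotic solution that has the equilibrium $q^*$ among its limit solutions converges to $q^*$.

*Proof:* Let $z=q-q^*$. Then $\beta(q)-q^*=Jz+\rho$, where $|\rho|=O(|z|^2)$,

$$J=\begin{pmatrix}0&P_1M_1\\-P_2M_1^T&0\end{pmatrix},$$

and the $P_i$ are Hessians of the $\varphi_i$, hence positive semidefinite. With $\mathbf k=\operatorname{diag}(k_1I,k_2I)$, write

$$z(t)=\int_{t_0}^t\mathbf k(t-s)\big(Jz(s)+\rho(s)\big)\,ds+f(t),\qquad t\ge t_0.$$

Here $f(t)\to0$. Since $q^*$ is a limit solution, for any $\eta>0$ we can choose $t_0$ so that $\sup|f|\le\eta$.

For $\lambda\ge0$, the function $1+\lambda\hat k_1\hat k_2$ has no zeros on the imaginary axis, and it tends to $1$ at infinity in the right half-plane. By the argument principle and continuity in $\lambda$, it has no zeros in that half-plane. The eigenvalues of $P_1M_1P_2M_1^T$ are nonnegative, so

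$$\det(I-\hat{\mathbf k}J)=\det(I+\hat k_1\hat k_2P_1M_1P_2M_1^T)\ne0,\qquad\operatorname{Re}s\ge0.$$

By the Paley–Wiener theorem [9, Ch. 2, Th. 4.1], this condition implies that the integrable kernel $\mathbf kJ$ has an integrable resolvent. Hence, for some $C\ge1$ independent of $t_0$,

$$|z(t)|\le C\Big(\eta+\sup_{[t_0,t]}|z|^2\Big),\qquad\limsup|z|\le C\big(\limsup|z|\big)^2.$$

For small $\eta$, the first bound and continuity give $|z|\le2C\eta$. The second then gives $z\to0$. ■

**Lemma 5.2:** Suppose that a Hermitian measure $S$ with finite support in $(2\pi/T)\mathbb Z$ satisfies $d_i(r)\ge\epsilon r^2$ for $|r|\le T/2$, $i=1,2$, and some $\epsilon>0$. Then some zero-sum game with admissible penalties has a nonconstant periodic solution.

*Proof:* Let $\omega_l=2\pi l/T$ and $S_l=S(\{\omega_l\})$ for $1\le l\le n$, where $n$ exhausts the support. In $\mathbb C^n=\mathcal R^{2n}$, with the real inner product, set

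$$x_1(t)=(e^{\mathrm j\omega_lt})_l,\quad x_2(t)=(2S_le^{\mathrm j\omega_lt})_l,\quad v_1=k_2*x_2,\quad v_2=-k_1*x_1.$$

Direct computation gives

$$\langle v_1(t),x_1(t)-x_1(t')\rangle=d_1(t-t'),\qquad\langle v_2(t),x_2(t)-x_2(t')\rangle=d_2(t'-t).$$

Each $|x_i|$ is constant, so $\langle x_i(t),x_i(t)-x_i(t')\rangle=O((t-t')^2)$. For small $\eta>0$, the curves $w_i=v_i-\eta x_i$ therefore satisfy

$$\langle w_i(t),x_i(t)-x_i(t')\rangle\ge\tfrac\epsilon2(t-t')^2,\qquad|t-t'|\le T/2.$$

Define the strongly convex functions

$$F_i(\xi)=\max_t\,\langle w_i(t),\xi-x_i(t)\rangle+\tfrac\eta2|\xi|^2.$$

At $\xi=x_i(t')$, the maximum is attained only at $t=t'$ modulo $T$, and it is nondegenerate. Thus $F_i$ is smooth near the curve $x_i$, and $\nabla F_i(x_i(t))=v_i(t)$.

Following [7], let $F_i^\delta$ be a mollification of $F_i$. Let $\zeta_i$ be a smooth cutoff that equals one near the curve and has compact support in the open set where $F_i$ is smooth. For small $\delta$, the function $\tilde F_i=F_i^\delta+\zeta_i(F_i-F_i^\delta)$ is smooth, has positive definite Hessian, and equals $F_i$ near the curve.

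Let the columns of $\Theta$ be the $2n+1$ vertices of a simplex containing both curves in its interior. Let $p_i(t)$ be the barycentric coordinates of $x_i(t)$. Take

$$M_1=-M_2=\Theta^T\Theta,\qquad h_i(p)=\tilde F_i(\Theta p)+B(p),$$

where $B$ is a smooth convex barrier vanishing near both curves. The penalties are admissible. The identities $\nabla\tilde F_i(x_i)=v_i$ say that $p_i=\beta_i(k_{-i}*p_{-i})$. ■

*Proof (Theorem 5.1): Sufficiency.* If $K_1K_2<0$ at some frequency, then $\Psi_1K_1K_2=\Psi_2|K_1|^2$ forces both $\operatorname{Re}\Psi_i$ to vanish there, contrary to (11). By Lemma 5.1, it remains to find one constant limit solution for each asymptotic solution.

The compact set of limit solutions carries a shift-invariant probability measure, by the Krylov–Bogoliubov theorem. Under this measure, $(p_1,p_2)$ is a bounded, uniformly Lipschitz, stationary process. Its spectral measures therefore have finite second moments. Write

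$$\mathbb E\big[p_1(0)^TM_1p_2(r)\big]=\int e^{\mathrm j\omega r}S(d\omega),$$

$$e(r)=\mathbb E|p_1(r)-p_1(0)|^2=\int(1-e^{\mathrm j\omega r})F(d\omega),$$

where $F$ is symmetric and nonnegative on $\mathcal R\setminus\{0\}$.

Stationarity gives $\mathbb ED_i(r,0)=\mathbb E[p_i(0)^T(u_i(0)-u_i(r))]$. Hence the functions (13) are

$$d_1(r)=\mathbb ED_1(r,0),\qquad d_2(r)=\mathbb ED_2(-r,0).$$

Since $p_1=\beta_1(k_2*p_2)$, Jensen's inequality bounds $e(r)$ by a multiple of $\mathbb E|p_2(r)-p_2(0)|^2$. With (1), this yields $d_1,d_2\ge\kappa'e$ for some $\kappa'>0$. By (11) and (12),

$$0=\mathcal L_1d_1+\mathcal L_2d_2\ge\kappa'\int\operatorname{Re}(\Psi_1+\Psi_2)\,dF.$$

So $F=0$, and almost every limit solution is constant.

*Necessity.* Let $S$ range over Hermitian measures with $C_c^\infty$ densities. Then $d_i=g_i(0)-g_i$, where $g_i$ is the convolution of an integrable function with a Schwartz function. In particular, $g_i$ and all its derivatives are integrable. The functions

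$$f_i(r)=\big(d_i(r)-d_i'(0)\chi(r)\big)\frac{1+r^2}{r^2}$$

extend continuously to the circle $\mathcal R\cup\{\infty\}$, with $f_i(0)=d_i''(0)/2$ and $f_i(\infty)=g_i(0)$.

The linear map $S\mapsto(d_1'(0),d_2'(0))$ is onto $\mathcal R^2$. Otherwise $K_2$ and $\overline{K_1}$ would be linearly dependent, although they are transforms of densities on opposite half-lines. We distinguish two cases.

*Case 1: Some $S$ has $d_1'(0)=d_2'(0)=0$ and $f_1,f_2>0$.* Replace $g_i$ by $\sum_ng_i(\cdot+nT)$. By Poisson summation, this replaces $S$ by a Hermitian measure with finite support in $(2\pi/T)\mathbb Z$. Integrability of the derivatives implies that the change in $g_i$ is $o(1)$ in $C^2([-T/2,T/2])$ as $T\to\infty$.

By surjectivity, an $o(1)$ correction of $S$ within a fixed two-dimensional space restores $d_i'(0)=0$ after periodization. The total change in $d_i$ on $[-T/2,T/2]$ is then $o(1)\min(1,r^2)$. The original $d_i$ are bounded below by a positive multiple of $\min(1,r^2)$, so Lemma 5.2 applies for large $T$.

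*Case 2: There is no such $S$.* The pairs $(f_1,f_2)$ with $d_1'(0)=d_2'(0)=0$ form a subspace that misses the open cone of positive pairs. By the Hahn–Banach and Riesz theorems, this subspace is annihilated by nonnegative measures $\pi_1,\pi_2$ on the circle, not both zero. Hence, for some real $\mu_1,\mu_2$,

$$\sum_i\Big(\mu_id_i'(0)+\int f_i\,d\pi_i\Big)=0\qquad\text{for all }S.$$

The $i$th summand is $\mathcal L_id_i$ for the Lévy exponent with $c_i=\pi_i(\{\infty\})$, $\sigma_i=\pi_i(\{0\})/2$, and $\Lambda_i=(1+r^{-2})\pi_i$. Since $S$ is arbitrary, (12) gives $\Psi_1K_2=\Psi_2\overline{K_1}$.

Because (11) fails, $\operatorname{Re}(\Psi_1+\Psi_2)$ vanishes at some $\omega_0>0$. Then $c_i=\sigma_i=0$, and the $\Lambda_i$ are finite measures on $(2\pi/\omega_0)\mathbb Z$, not both zero. So

$$\Psi_i(\omega)=\mathrm j\lambda_i\omega+\Pi_i(\omega),\qquad\Pi_i(\omega)=\int(1-e^{\mathrm j\omega r})\Lambda_i(dr),$$

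where $\lambda_i$ is real and $\Pi_i$ has period $\omega_0$. Absolute continuity gives $\mathrm j\omega K_i(\omega)\to k_i(0)>0$ as $\omega\to\infty$.

If $\lambda_1=\lambda_2=0$, passing to the limit along $\omega+n\omega_0$ gives $k_2(0)\Pi_1+k_1(0)\Pi_2=0$. Taking real parts shows that both $\Lambda_i$ vanish, a contradiction.

Thus $(\lambda_1,\lambda_2)\ne0$. At the frequencies $n\omega_0$, $n\ge1$, we have $\lambda_1K_2=\lambda_2\overline{K_1}$, and in the limit $\lambda_1k_2(0)=-\lambda_2k_1(0)$. Therefore $\lambda_1\lambda_2<0$, and $K_1(\omega)K_2(\omega)<0$ at $\omega=n\omega_0$ for large $n$.

Let $S$ have mass $\overline{K_2(\omega)}$ at this $\omega$ and the conjugate mass at $-\omega$. Both $d_i$ are then positive multiples of $1-\cos\omega r$, and Lemma 5.2 applies with $T=2\pi/\omega$. ■

We comment that (11) is strictly stronger than the linear condition of Lemma 5.1. The reason is a phase limitation of the kind known for Zames–Falb multipliers [24].

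Suppose that $K_1=K_2=K$ satisfies (11) and $\operatorname{Re}K>0$. Then $\Psi=\Psi_1+\overline{\Psi_2}$ is a Lévy exponent for which $\Psi K$ is real. Every Lévy exponent obeys

$$\operatorname{Re}\Psi(2\omega)\le4\operatorname{Re}\Psi(\omega),\qquad|\operatorname{Im}\Psi(2\omega)-2\operatorname{Im}\Psi(\omega)|\le2\operatorname{Re}\Psi(\omega).$$

So $R=|\operatorname{Im}K|/\operatorname{Re}K$ satisfies $R(2\omega)\ge(R(\omega)-1)/2$.

Now take the decreasing kernel $k(r)=(1-\theta+\theta r^2/2)e^{-r}$ with $0<\theta<16/25$. It has

$$\operatorname{Re}K(\omega)=\frac{(1-\theta)\omega^4+(2-5\theta)\omega^2+1}{(1+\omega^2)^3}>0.$$

At $\omega^2=5/3$, as $\theta\uparrow16/25$, $R(\omega)$ tends to infinity while $R(2\omega)$ stays bounded. For $\theta$ close to $16/25$, the equilibrium of every zero-sum game is therefore linearly stable, yet some zero-sum game has a nonconstant periodic solution.

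## VI. CONCLUDING REMARKS

The four convergence results of [21] hold for a broad family of memories. In each case, the proof rests on the loss from using the strategy of one time against the belief of another.

The exact characterization is limited to zero-sum games. Its converse concerns continuous time and allows the penalties to be chosen. We do not know whether complete monotonicity in Theorem 4.1 can be relaxed to convexity and nonresonance.
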